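# A Polynomial Ball on Which No Convex Constraint Shift Converges for All Objectives, and a Lower Bound for Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregate constraint-shifting homotopy method of Zhu and Liou deforms a convex function linearly into the constraint, and is claimed to converge without a cone condition. We show that choosing the convex function well cannot repair this claim. For every $n\ge2$, we construct a polynomial constraint whose feasible set is diffeomorphic to an $n$-dimensional ball and which has the following property: for every convex shift with a bounded start set and every barrier weight, the homotopy fails from *every* starting point for some polynomial objective. We also construct constraints of degree at most $d$, again defining balls, for which every convex shift has at least $2\lfloor d/d_0\rfloor^n$ singular points, where $d\ge d_0$ and $d_0$ is an absolute constant. Some convex quadratic shift always has at most $(d+1)^n$.

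## 1. Introduction

In what follows, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $B(a,r)$ is the closed ball with center $a$ and radius $r$. We study the program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\qquad x\in R^n, \tag{1}$$

with feasible set $\Omega=\{g\le0\}$. It has one inequality and no equality constraints, so negative results for (1) also limit what can be proved for general programs.

Globally convergent homotopies go back to Kellogg, Li, and Yorke [1], Smale [2], and Chow, Mallet-Paret, and Yorke [3]. In 1998, Feng, Lin, and Yu [4] obtained an interior path to a K-K-T point of a nonconvex program under the normal cone condition. In 2001, Yu, Feng, and Zhang [5] combined this approach with aggregation of the constraints. Infeasible starting points were admitted in 2006 by Yu and Shang [6], who let the constraints move, and equality constraints were included in [7]. A cone condition is still assumed in recent work [8].

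In 2020, Zhu and Liou [9] proposed a specific shift: linear interpolation between a convex function $\phi$ and the aggregate constraint. Their Theorem 1 asserts convergence from almost every start whenever the feasible set is bounded, connected, and regular. This cannot hold for arbitrary $\phi$. If $\{\phi\le0\}$ is compact and disjoint from $\Omega$, the path never leaves it. The real question is whether a *well-chosen* $\phi$ works, at least when $\Omega$ is diffeomorphic to a ball, so that the shift need not change the topology.

Theorem 1 below gives a negative answer. It also gives one fixed problem on which all convex shifts, weights, and starts fail, unless $\{\phi\le0\}$ already meets a small ball containing all K-K-T points. Theorem 2 determines, up to a factor $c^n$ with $c$ absolute, how many singular points the best convex shift can be forced to have for large degree $d$. Theorem 3 shows that the failure needs both an unfavorable shape and an unfavorable defining function.

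The closest negative results known to us are of two kinds. Jongen, Jonker, and Twilt [10], and Guddat, Guerra Vazquez, and Jongen [11], describe the singularities at which path following stops in a given generic one-parameter problem. Wächter and Biegler [12] give a problem on which a class of interior point methods fails from certain starts. Our statements hold for all convex shifts, and we know of no earlier result of this kind. The inner product test in Lemma 4 is the classical Leray–Schauder boundary test. The insertion of many copies of a local model into a hypersurface is an idea from real algebraic geometry [13, 14].

Section 2 recalls the homotopy and some standard lemmas. Section 3 contains the constructions and the main theorems. Section 4 discusses numerical path tracing.

## 2. Preliminaries

For problem (1), the assumptions of [9] read as follows:

(A1) $\Omega$ is bounded and connected, and $g$ is negative somewhere.

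(A2) $\nabla g(x)\ne0$ whenever $g(x)=0$.

We call $g$ a *ball constraint* if (A2) holds and $\Omega$ is diffeomorphic to $B(0,1)$. Then (A1) holds as well. Our first example will also satisfy:

(A3) $g$ is a polynomial whose leading form is a positive multiple of $|x|^{2M}$ for some $M\ge1$.

A *shift function* is a convex $C^1$ function $\phi:R^n\to R$ whose *start set* $C=\{\phi<0\}$ is nonempty. Put

$$G_\mu=\mu\phi+(1-\mu)g,\qquad 0\le\mu\le1. \tag{2}$$

The aggregate of a single constraint is the constraint itself. Hence the shifted constraint $\tilde g(x,\mu\theta)$ of [9] equals $\theta G_\mu(x)$. After $\theta$ is absorbed into the multiplier, homotopy equation (11) of [9] becomes

$$\begin{aligned}(1-\mu)\big[\nabla f(x)+y\nabla G_\mu(x)\big]+\mu(x-x^0)&=0,\\ yG_\mu(x)+\mu\eta&=0.\end{aligned} \tag{3}$$

Here $x^0\in C$ is the start, $\eta>0$ is the barrier weight, $y>0$, and $0<\mu\le1$. Every solution has $G_\mu(x)<0$, and exactly one solution has $\mu=1$. Let $\Gamma$ be the connected component of that solution in the solution set. We say that the homotopy *fails* if $\inf_\Gamma\mu>0$.

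A *singular point* of the shift is a pair $(x,\mu)\in R^n\times[0,1]$ with $G_\mu(x)=0$ and $\nabla G_\mu(x)=0$. The argument in [9] seeks to exclude such points by taking $\theta$ small. However, $\theta$ does not occur in (2) or (3).

A point $x$ is a *Fritz John (FJ) point* of a pair $(f,q)$ if $q(x)\le0$ and

$$\alpha\nabla f(x)+\beta\nabla q(x)=0,\qquad \beta q(x)=0$$

for some $\alpha,\beta\ge0$ with $\alpha+\beta=1$. Under local $C^1$ convergence of the data, limits of FJ points are FJ points.

**Lemma 1** (see [3]). *Let $f,g,\phi$ be $C^3$ and $\eta>0$. For almost every $x^0\in C$, the set $\Gamma$ is a $C^1$ curve, diffeomorphic to $[0,\infty)$ and closed in $R^n\times R\times(0,1]$.*

This is the parametrized Sard theorem. It applies because the Jacobian of (3) in $(x^0,y)$ is nonsingular at every solution, and the Jacobian in $(x,y)$ is nonsingular at $\mu=1$.

**Lemma 2** (isotopy; see [15]). *Let $q_t(x)$ be smooth on $R^n\times[0,1]$. Suppose that the sets $\{q_t\le0\}$ lie in a common compact set and that each $q_t$ satisfies (A2). Then these sets are diffeomorphic.*

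The next lemma is the usual convergence argument [6, 9], with the regularity it needs made explicit.

**Lemma 3.** *Let $\Omega$ and $C$ be bounded, and let $\Gamma$ be as in Lemma 1. If $(x_k,y_k,\mu_k)\in\Gamma$ and $y_k\to\infty$, every accumulation point of $(x_k,\mu_k)$ is singular. If the shift has no singular point, then $\Gamma$ is bounded, $\mu\to0$ along it, and its limit points at $\mu=0$ solve the K-K-T system.*

*Proof.* All solutions have $x\in C\cup\Omega$. Let $y_k\to\infty$ and $(x_k,\mu_k)\to(\bar x,\bar\mu)$. Then $G_{\bar\mu}(\bar x)=0$.

If $\bar\mu=1$, convexity gives $\nabla\phi(\bar x)\cdot(\bar x-x^0)>0$. The inner product of the first left side of (3) with $x_k-x^0$ is then positive for large $k$, which is impossible. Thus $\bar\mu<1$, and division by $y_k$ gives $\nabla G_{\bar\mu}(\bar x)=0$.

Without singular points, $\Gamma$ is therefore bounded. It leaves every compact subset of $R^n\times R\times(0,1]$, so $\mu\to0$. Taking limits in (3) finishes the proof. □

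## 3. Main Results

We use two local configurations of the constraint $g$.

Let $N$ be compact, let $\ell$ be a $C^1$ function, and put

$$K=\{x\in N: g(x)\le0,\ \ell(x)\le0\},\qquad \Sigma=K\cap\{\ell=0\}.$$

We call $(N,\ell)$ a *chamber* with *gate* $\Sigma$ if $K\subset\operatorname{int}N$, $\nabla\ell\neq0$ on $\Sigma$, and $g<0$ at some point of $\Sigma$. The gate *faces* a point $z$ if

$$\nabla g(x)\cdot(z-x)<0\quad\text{and}\quad\nabla\ell(x)\cdot(z-x)<0\qquad\text{for all }x\in\Sigma. \tag{4}$$

Thus a chamber is a dead end of $\Omega$, and (4) says that one enters it by moving toward $z$.

A *pond* is a pair $(P,D)$ of concentric closed balls, with $P\subset\operatorname{int}D$, such that $g>0$ on $D$ and

$$g(x)+\nabla g(x)\cdot(p-x)<0\qquad\text{for all }x\in\partial D,\ p\in P. \tag{5}$$

By compactness, chambers and ponds persist under small $C^1$ perturbations of $g$ and $\ell$. The perturbed gate lies in any prescribed neighborhood of the original one. Hence (4) also persists, uniformly for $z$ in a neighborhood of a compact set of faced points.

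Every shift function has an affine minorant. Under (A3), the set

$$X(\mu_0)=\{(x,\mu):0\le\mu\le\mu_0,\ G_\mu(x)\le0\}$$

is therefore compact for each $\mu_0<1$.

**Lemma 4.** *Assume (A3). Let $(N,f-c)$ be a chamber, where $c$ is a constant, and let all FJ points of $(f,g)$ lie in $K\setminus\Sigma$. Suppose that $\phi>0$ on $N$ and that the gate faces $x^0\in C$. Then the homotopy fails for every $\eta>0$.*

*Proof.* A solution with $x\in N$ has $G_\mu(x)<0<\phi(x)$, so $\mu<1$ and $g(x)<0$. Convexity also gives

$$\nabla\phi(x)\cdot(x-x^0)\ge\phi(x)-\phi(x^0)>0.$$

If $x\in\Sigma$, this and (4) show that every term in the first equation of (3) has positive inner product with $x-x^0$. Hence no solution has $x\in\Sigma$.

Every solution with $x\in K$ therefore has $x\in\operatorname{int}K$. These solutions form a relatively open and closed subset of the solution set. Since $x^0\notin N$, no point of $\Gamma$ has $x\in K$.

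Suppose that $(x_k,y_k,\mu_k)\in\Gamma$ and $\mu_k\to0$. By compactness of $X(1/2)$, we may assume $x_k\to\bar x$. Dividing (3) by $1+y_k$ shows that $\bar x$ is an FJ point of $(f,g)$. Thus $\bar x\in\operatorname{int}N$ and $f(\bar x)<c$. For large $k$ we get $x_k\in N$, $f(x_k)<c$, and $g(x_k)<0$. So $x_k\in K$, a contradiction. □

**Lemma 5.** *Assume (A3). Let $(P,D)$ be a pond centered at $0$, and let $\phi(p)<0$ for some $p\in P$. Then there is $\lambda_0>0$ such that the homotopy with objective $\lambda|x|^2$ fails whenever $\lambda\ge\lambda_0(1+\eta+|x^0|)$.*

*Proof.* Put $f_0=|x|^2$. Outside $\operatorname{int}D$ we have $\nabla f_0(x)\cdot(p-x)<0$. Such an $x$ cannot be an FJ point of $(f_0,G_\mu)$ if

$$G_\mu(x)+\nabla G_\mu(x)\cdot(p-x)<0, \tag{6}$$

as one sees by taking the inner product of the FJ equation with $p-x$.

By convexity, (6) holds for all $x$ when $\mu=1$. By (5) and (A3), it then holds for all $\mu\in[0,1]$ when $x\in\partial D$ or $|x|$ is large. By compactness, it holds for all $x$ at some $\mu_0\in(0,1)$. Hence the compact set

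$$W=\{(x,\mu)\in X(\mu_0):\ x\in\partial D,\ \text{ or }\ \mu=\mu_0\text{ and }x\notin\operatorname{int}D\}$$

contains no pair for which $x$ is an FJ point of $(f_0,G_\mu)$.

For large $\lambda_0$, no solution has $(x,\mu)\in W$. Otherwise, there would be such solutions with $(1+\eta_k+|x_k^0|)/\lambda_k\to0$. Dividing (3) by $(1-\mu_k)(\lambda_k+y_k)$ and passing to a subsequence would give an FJ point in $W$.

It follows that $\Gamma$ cannot enter the open set $\{x\notin D,\ \mu<\mu_0\}$. So each point of $\Gamma$ has $\mu\ge\mu_0$ or $x\in D$. Finally, $G_\mu>0$ on $D$ for all small $\mu$. □

We next build gates pointing in prescribed directions. Write $x=(s,u)\in R\times R^{n-1}$. Let unit vectors $\nu_1,\dots,\nu_J$ and $0<\delta\le1/8$ be given. Choose a smooth function $\rho$ such that

$$\rho(s)=s\ \ (s\le\tfrac12),\qquad \rho(s)>0\ \ (s>0),\qquad \rho(j)=\delta^2,\quad\rho'(j)=-1\ \ (j=1,\dots,J).$$

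The set $\{|u|^2\le\rho(s)\}$ is a tube, closed at the origin, with a narrow opening at each $s=j$.

Choose smooth paths of rotations $O_j(t)$ that are constant for $t\le1/6$, with $O_j(0)e_1=\nu_j$, and equal to the identity for $t\ge1/4$. Define the *twist*

$$\Theta(x)=je_1+O_j(|x-je_1|)(x-je_1)\qquad\text{on }B(je_1,\tfrac14),$$

and put $\Theta(x)=x$ elsewhere. This is a diffeomorphism. Define $T$ and $\ell$ by

$$T(\Theta(s,u))=|u|^2-\rho(s),\qquad \ell(\Theta(s,u))=s.$$

The set $\Sigma_j=\{T\le0,\ \ell=j\}$ lies in $B(je_1,\delta)$ and contains the point $je_1$, where $T<0$. Since $\Theta$ is a rigid motion near this ball,

$$\nabla\ell=\nu_j,\qquad|\nabla T-\nu_j|\le2\delta\qquad\text{on }\Sigma_j. \tag{7}$$

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon\le1/10$, and put $N_\pm=B(\pm e_1,\varepsilon)$. There are a polynomial ball constraint $g$ and a polynomial $f$ such that all K-K-T points for the objective $f$ lie in $N_-$, all those for $-f$ lie in $N_+$, and the following statements hold for every shift function $\phi$.*

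*(i) If $\phi>0$ on $N_-$, the homotopy with objective $f$ fails for all $\eta>0$ and all $x^0\in C$. The same holds for $N_+$ and $-f$.*

*(ii) If $\{\phi\le0\}$ meets both $N_-$ and $N_+$, there is $\lambda_0>0$ such that the homotopy with objective $\lambda|x|^2$ fails whenever $\lambda\ge\lambda_0(1+\eta+|x^0|)$.*

*In particular, if $C$ is bounded, then for each $\eta>0$ there is a polynomial objective for which the homotopy fails from every $x^0\in C$.*

*Proof.* Put $r=4\sqrt n(2n+1)$ and $L=r/\varepsilon\ge10r$. Chambers, ponds, condition (4), and FJ points are invariant under dilation. We may therefore construct them with $N_\pm=B(\pm Le_1,r)$, and rescale before applying Lemmas 4 and 5.

*Step 1: smooth data.* Take $J=2n$ and $\delta=1/(8\sqrt n)$, and let the $\nu_j$ be $\pm e_1,\dots,\pm e_n$. Choose $\rho\le1$ with $\rho=1$ on $[2n+1,\infty)$. Start from

$$g_0=|u|^2-\rho(L-|s|),\qquad f_0=s.$$

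Every function on the segment from $g_0$ to $|u|^2+s^2-L^2$ satisfies (A2). Indeed, a zero with $u\ne0$ has nonzero $u$-derivative, and a zero with $u=0$ has $s=\pm L$ and nonzero $s$-derivative. By Lemma 2, $g_0$ is a ball constraint. The only FJ point of $(f_0,g_0)$ is $-Le_1$, and that of $(-f_0,g_0)$ is $Le_1$.

Transport both functions by three diffeomorphisms with disjoint supports:

- the twist, translated so that its origin is $-Le_1$;
- the conjugate of this map by $x\mapsto-x$;
- a shear $x\mapsto x+b(s)e_2$, where $b$ is smooth, $0\le b\le4r$, $b=4r$ for $|s|\le4r$, and $b=0$ for $|s|\ge5r$.

The new constraint is positive on $B(0,3r+1)$. Using a cutoff supported in that ball, replace it by $e^{|x|^2}$ near $D=B(0,3r)$, keeping it positive. Call the resulting functions $g_1$ and $f_1$.

With $P=B(0,2r)$, the pair $(P,D)$ is a pond, since $1+2x\cdot(p-x)\le1-6r^2<0$ in (5). The pairs $(N_-,f_1+L-j)$, $1\le j\le2n$, are chambers. Their sets $K$ lie in the interior of $B(-Le_1,2n+1)$, and $-Le_1\in K\setminus\Sigma$. The symmetric statements hold for $N_+$ and $-f_1$.

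*Step 2: polynomial data.* The feasible set, $N_\pm$, and $D$ lie in the interior of $B(0,2L)$. Approximate $f_1$ and $g_1$ in $C^1(B(0,4L))$ by polynomials $f$ and $g_2$, and put

$$g=g_2+\big(|x|/(3L)\big)^{2M}.$$

For a close approximation and large $M$, the polynomial $g$ satisfies (A3), is positive outside $B(0,2L)$, and is $C^1$-close to $g_1$ on that ball. Lemma 2, applied to the segment from $g_1$ to $g$, shows that $g$ is a ball constraint.

The pond and the chambers persist. All FJ points of $(f,g)$ are close to $-Le_1$, so they lie in $K\setminus\Sigma$ for each chamber in $N_-$. By (7), we may also assume that $\nabla f$ and $\nabla g$ are within $1/(3\sqrt n)$ of $\nu_j$ on the $j$th gate, and that this gate lies in $B(-Le_1,2n+1)$. The same applies at the other end.

*Step 3: proof of (i).* Move the origin to $-Le_1$. Since $\phi>0$ on $N_-$, every start has $|x^0|>r$. Choose $j$ with $\nu_j\cdot x^0\le-|x^0|/\sqrt n$. On the $j$th gate we have $|x|\le|x^0|/(4\sqrt n)$ and $|x^0-x|\le2|x^0|$. For $\omega=\nabla f(x)$ or $\omega=\nabla g(x)$, it follows that

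$$\omega\cdot(x^0-x)\le\Big(-1+\frac14+\frac23\Big)\frac{|x^0|}{\sqrt n}<0.$$

This gate faces $x^0$, and Lemma 4 applies. The argument for $N_+$ is symmetric.

*Step 4: proof of (ii).* Return to the original origin. Choose points of $N_-$ and $N_+$ at which $\phi\le0$. Their midpoint lies in $\operatorname{int}P$, and $\phi\le0$ there. Moving it slightly toward a point of $C$ gives $p\in P$ with $\phi(p)<0$. Now apply Lemma 5. □

To count singular points, we use a configuration whose complexity does not grow with $n$. A *trap* consists of compact sets $N_-,N_+$ and a pond $(P,D)$ such that:

- $\frac12(N_-+N_+)\subset\operatorname{int}P$;
- each $N\in\{N_-,N_+\}$ carries two chambers $(N,\ell_1)$ and $(N,\ell_2)$, and the gate of each faces every point of the gate of the other.

Traps persist under small $C^1$ perturbations of $g$.

**Lemma 6.** *If $g$ has a trap, then every shift function has a singular point $(x,\mu)$ with $x\in N_-\cup N_+\cup D$ and $0<\mu<1$.*

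*Proof.* It suffices to find a point in this union at which $\phi g<0$ and

$$\phi\nabla g-g\nabla\phi=0, \tag{8}$$

because we can then take $\mu=g/(g-\phi)$.

Suppose first that $\phi>0$ on $N$, where $N=N_-$ or $N=N_+$. Let $z$ minimize $\phi$ over the union of the two gates in $N$. It lies in one of them; let $K$ and $\Sigma$ belong to the other chamber. This gate faces $z$, and convexity gives $\nabla\phi(x)\cdot(z-x)\le0$ on $\Sigma$.

Let $x$ maximize $-g/\phi$ on $K$. Then $g(x)<0$. If $x\in\Sigma$, a small step in the direction $v=z-x$ stays in $K$, and

$$\nabla(-g/\phi)\cdot v=\frac{-\phi\,\nabla g\cdot v+g\,\nabla\phi\cdot v}{\phi^2}>0.$$

This contradicts maximality. So $x$ is interior to $K$, and (8) holds.

In the remaining case, the midpoint argument of Step 4 gives $p\in P$ with $\phi(p)<0$. Let $x$ maximize $-\phi/g$ on $D$. Then $\phi(x)<0$. If $x\in\partial D$, put $v=p-x$. Convexity gives $\nabla\phi(x)\cdot v<-\phi(x)$, so by (5),

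$$\nabla(-\phi/g)\cdot v>\frac{\phi\,(g+\nabla g\cdot v)}{g^2}>0.$$

Since $v$ points into $D$, this is impossible. Again $x$ is interior, and (8) holds. □

The next lemma attaches a trap to a half-space.

**Lemma 7.** *There is an absolute constant $d_1$ such that, for every $n\ge2$, some polynomial $Q$ on $R^n$ of degree at most $d_1$ has a trap and has the following property. There is a family of smooth functions $q_t(\xi)=\xi_1+E_t(\xi)$, $0\le t\le1$, continuous and piecewise smooth in $t$, such that:*

*(a) $E_0=0$, the $E_t$ are uniformly bounded, and $\nabla E_t\to0$ at infinity uniformly in $t$;*

*(b) every $q_t$ satisfies (A2);*

*(c) $Q$ is the product of $q_1$ and a smooth positive function.*

*Proof. Step 1: a smooth model.* Use the tube with $J=2$, $\delta=1/8$, $\nu_1=-e_1$, and $\nu_2=e_1$. Let $O_1(t)$ rotate only the first two coordinates, and let $O_2=I$. Choose $\rho\le3$ on $[0,3]$ and $\rho(s)=s$ for $s\ge3$.

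Put $u_\pm=(\pm20,0,\dots,0)\in R^{n-1}$. Let $b(u)$ be a smooth nondecreasing function of $\tau=\min_\pm|u-u_\pm|$ that equals $\tau^2$ for $\tau\le4$ and $25$ for $\tau\ge5$.

Deform $25-s$ linearly into $b(u)-s$, and then linearly into $b(u)-\rho(s)$. Next, turn on the twists about the two points $(1,u_\pm)$ by increasing the rotation angles from zero.

Condition (A2) holds throughout. In the first stage, the $s$-derivative is $-1$. The same is true in the second stage unless $s\in[1/2,3]$. At a zero with such an $s$, we have $0<b(u)\le3$, so $\nabla b\ne0$. The third stage only composes with diffeomorphisms.

Outside $Z=[-1,26]\times\{|u|\le25\}$, all these functions have the sign of $25-s$ and coincide with it near $\{s=25\}$. Blend them with $25-s$, using a compactly supported radial cutoff equal to $1$ near $Z$. This preserves (A2), and the deformation is now compactly supported.

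The last function is positive on $B(0,7)$. Deform it there, through positive values, until it equals $\exp(s^2+|u|^2)$ near $D=B(0,6)$. Call the result $\hat q$.

With $P=B(0,5)$ and $N_\pm=B((0,u_\pm),4)$, the function $\hat q$ has a trap. The pond and midpoint conditions are immediate. On each $N_\pm$, it is a translate of $T$, and $\ell-1$ and $\ell-2$ define chambers. Their gates lie in the hyperplanes $s=1$ and $s=2$. For $x\in\Sigma_i$ and $z\in\Sigma_{3-i}$, we have $\nu_i\cdot(z-x)=-1$ and $|z-x|\le2$. Thus (7) gives (4).

Now use the coordinates $\xi=(25-s,u)$. In these coordinates, $\hat q-\xi_1$ has compact support.

*Step 2: a polynomial model for $n=3$.* Let

$$\sigma(\xi)=\frac{(2\xi,\ |\xi|^2-1)}{1+|\xi|^2}$$

be inverse stereographic projection. Then $\hat q-\xi_1=\hat F\circ\sigma$, where $\hat F$ is smooth on the unit sphere and even in the third coordinate. Approximate $\hat F$ in $C^1$ by a polynomial $F$ with the same symmetry, and put $q_1=\xi_1+F\circ\sigma$.

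Since $\|D\sigma\|=2/(1+|\xi|^2)$, the difference $q_1-\hat q$ is uniformly $C^1$-small, and its gradient tends to zero at infinity. Appending the segment from $\hat q$ to $q_1$ to our deformation gives (a) and (b).

With $M=\deg F$, the function $(1+|\xi|^2)^Mq_1$ is a polynomial. Choose a positive polynomial $w$ such that $w(|\xi|^2)(1+|\xi|^2)^M$ is $C^1$-close to $1$ on a ball containing the trap. A square plus a small positive constant will do. Then

$$Q=w(|\xi|^2)(1+|\xi|^2)^Mq_1$$

has a trap and satisfies (c).

*Step 3: all dimensions.* Replace $\xi_3^2$ by $\xi_3^2+\dots+\xi_n^2$, or by $0$ if $n=2$. The smooth model is given by the same formulas in every dimension, and it is invariant under orthogonal maps of $(\xi_3,\dots,\xi_n)$. The substitution increases neither the degree nor the $C^1$ errors.

Each condition to be preserved involves at most two points, which can be rotated into $R^4$. Hence an accuracy that suffices for $n\le4$ suffices for all $n$. □

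**Theorem 2.** *There is an absolute constant $d_0$ such that the following statements hold for all $n\ge2$ and $d\ge d_0$.*

*(i) There is a polynomial ball constraint of degree at most $d$ for which every shift function has at least $2\lfloor d/d_0\rfloor^n$ singular points.*

*(ii) For every polynomial $g$ of degree at most $d$ satisfying (A1) and (A2), some convex quadratic shift function with bounded start set has at most $(d+1)^n$ singular points.*

*Proof.* (i) Put $d_0=2d_1$, $k=\lfloor d/d_0\rfloor$, and $\pi(t)=\prod_{j=1}^k(t-j)$. Define a map $\Psi:R^n\to R^n$ of degree at most $2k$ by

$$\begin{aligned}\Psi_1&=(x_1-\Lambda\pi(x_2))^2+x_2^2+\dots+x_n^2-nk^2-1,\\ \Psi_2&=\pi(x_1),\qquad\Psi_i=\pi(x_i)\quad(3\le i\le n).\end{aligned}$$

The function $\Psi_1$ defines a round ball after a shear. So it is a ball constraint, and $X=\{\Psi_1\le1\}$ is compact.

Fix $x_1,x_3,\dots,x_n\in\{1,\dots,k\}$. Then $\Psi_1<0$ at $x_2=1,\dots,k$. For large $\Lambda$, also $\Psi_1>0$ at $x_2=\frac12,\frac32,\dots,k+\frac12$. As a polynomial of degree $2k$ in $x_2$, it therefore has $2k$ simple real roots. Thus $\Psi$ has exactly $2k^n$ zeros, and $D\Psi$ is invertible on an open neighborhood $V$ of them.

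For small $\varepsilon>0$, put

$$g=Q(\Psi/\varepsilon),\qquad g_t=\varepsilon q_t(\Psi/\varepsilon)=\Psi_1+\varepsilon E_t(\Psi/\varepsilon).$$

Then $\deg g\le2kd_1\le d$. By (a), all the sets $\{g_t\le0\}$ lie in $X$.

On $V$, the gradient $\nabla g_t=D\Psi^{T}\nabla q_t$ is nonzero at the zeros of $g_t$, by (b). On $X\setminus V$, the norm $|\Psi|$ is bounded away from zero. There, (a) shows that $g_t\to\Psi_1$ and $\nabla g_t\to\nabla\Psi_1$ as $\varepsilon\to0$, uniformly in $x$ and $t$. Hence all $g_t$ satisfy (A2) for small $\varepsilon$. By Lemma 2 and (c), $g$ is a ball constraint.

Near a zero $z$ of $\Psi$, use the affine coordinates $x=z+\varepsilon D\Psi(z)^{-1}\xi$. In these coordinates, $g\to Q$ in $C^1$ on compact sets. So for one small $\varepsilon$, chosen independently of $\phi$, the constraint has a trap in each of these $2k^n$ coordinate systems, and the traps are disjoint. Convexity and singular points are invariant under affine changes of coordinates. Lemma 6 therefore gives a singular point in each trap.

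(ii) Consider $\phi=|x|^2+a\cdot x+b$, where $(a,b)$ ranges over the nonempty open set for which $\{\phi\le0\}$ is a ball of positive radius inside $\{g<0\}$. Outside $\Omega$, every $G_\mu$ is positive. On $\{g=0\}$, it vanishes only for $\mu=0$, where (A2) applies. Thus every singular point has $g(x)<0$ and satisfies (8), and $x$ determines $\mu$.

By varying $(a,b)$, we can change $\nabla\phi(x)$ freely while fixing $\phi(x)$. Hence $(x,a,b)\mapsto\phi\nabla g-g\nabla\phi$ is a submersion where $g<0$. By the parametrized Sard theorem, for almost every $(a,b)$, all solutions of (8) in $\{g<0\}$ are nondegenerate. System (8) consists of $n$ equations of degree at most $d+1$. By Bézout's theorem, it has at most $(d+1)^n$ nondegenerate solutions. □

Finally, we show that the obstruction disappears if either the shape or the defining function is favorable.

**Theorem 3.** *Let $g$ be a polynomial satisfying (A1) and (A2).*

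*(i) Suppose that $\psi$ is a smooth convex function on $R^n$, and that $(\psi,g)$ has exactly one FJ point, which is interior to $\Omega$. Then some smooth shift function with bounded start set has no singular point.*

*(ii) If $g$ is a ball constraint, there is a positive polynomial $w$ such that, for the constraint $wg$, some convex quadratic shift function with bounded start set has no singular point.*

*In both cases, the convergence conclusion of Lemma 3 holds for every $C^3$ objective, every $\eta>0$, and almost every $x^0\in C$.*

*Proof.* (i) The FJ point is the unique minimizer of $\psi$. Choose $c>\min\psi$ with $\{\psi\le c\}\subset\{g<0\}$, and put $\phi=e^{\Lambda(\psi-c)}-1$. As in Theorem 2(ii), a singular point has $g<0$ and satisfies (8). It therefore has $\psi\ge c$ and

$$\Lambda|g|\nabla\psi+\frac{\phi}{\phi+1}\nabla g=0.$$

Normalize the two coefficients to $\alpha,\beta$ with $\alpha+\beta=1$. Then $\beta|g|\le1/\Lambda$. Singular points for a sequence $\Lambda\to\infty$ would accumulate at an FJ point with $\psi\ge c$, which does not exist.

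(ii) Let $\Phi:\Omega\to B(0,1)$ be a diffeomorphism, and put $b=1-|\Phi|^2$. The only critical point $o$ of $b$ is a nondegenerate maximum. Choose $\delta>0$ such that $B(o,2\delta)\subset\operatorname{int}\Omega$ and $\nabla b\cdot(x-o)<0$ for $0<|x-o|\le2\delta$. Put

$$\phi=|x-o|^2-\delta^2,\qquad \hat g=-be^{\Lambda b},\qquad v=-\nabla b.$$

At a zero of $\mu\phi+(1-\mu)\hat g$ in $\Omega$, we have $\phi\ge0$. The derivative of this function along $v$ is then a positive multiple of

$$\phi\,(1+\Lambda b)|\nabla b|^2+b\,\nabla\phi\cdot v.$$

This expression is positive for $\delta\le|x-o|\le2\delta$. For $|x-o|\ge2\delta$, the product $\phi|\nabla b|^2$ has a positive lower bound, so the expression is positive once $\Lambda$ is large.

The quotient $\hat g/g$ extends to a smooth positive function on $\Omega$. Approximate it in $C^1(\Omega)$ by a positive polynomial $w$. By compactness, the shift for $wg$ has no singular point in $\Omega\times[0,1]$. Outside $\Omega$, both $\phi$ and $wg$ are positive.

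The last assertion follows from Lemmas 1 and 3. □

For $\psi=|x-o|^2$, the hypothesis of Theorem 3(i) says that no outward normal ray of $\Omega$ passes through the interior point $o$. This is the weak form of the normal cone condition. Thus convex shifting allows the squared distance in that condition to be replaced by any smooth convex function. Theorem 1 shows that the condition cannot simply be dropped.

## 4. Consequences for the Numerical Algorithm

The algorithm of [9] traces $\Gamma$ by a predictor-corrector procedure. Consider a failing case of Theorem 1 in which $\phi$ is $C^3$ and $C$ is bounded. For almost every start, $\Gamma$ is a smooth half-line on which $x$ is bounded and $\mu$ stays away from zero. By Lemmas 1 and 3, the multiplier $y$ tends to infinity and $(x,\mu)$ approaches the singular set. Since this happens on the exact path, more accurate tracing does not help. Neither does a smaller $\theta$ or a restart from another point of $C$.

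Three limits of these results should be noted. In Theorem 1(ii), the scale of the objective depends on $\phi$, so a shift chosen with knowledge of the objective is excluded only in the situation of part (i). Theorem 2 counts the singular points of the shift and does not assert that one path approaches all of them. Finally, the polynomials come from approximation, and we have not computed $d_0$ or the degrees in Theorem 1.
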